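\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oprocend}{\hfill$\square$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{\bf A Sharp Performance Limitation for\\ Multiclass Adversarial Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The most accurate classifier is often not the least sensitive to a manipulation of the data distribution. In this paper we determine how much accuracy must be given up to lower the sensitivity, for any number of classes, any observation space, and any norm. Under a moment condition, and with no smoothness of the densities in the observation, we prove for almost every prior that an accuracy loss $\eps$ buys a sensitivity reduction of exactly $\sqrt{2\kappa\eps}+o(\sqrt\eps)$, where the optimum is taken over all classifiers. For regular decision boundaries, we compute $\kappa$ from a surface integral. Further, for two scalar Gaussian classes, we show that six boundaries attain the whole tradeoff curve, and that five may not.
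\end{abstract}

\section{Introduction}
Classification algorithms are usually tuned for accuracy on nominal data, and can fail when the data is slightly altered \cite{Sz}. Al Makdah, Katewa, and Pasqualetti \cite{AKP} measure this weakness by the \emph{sensitivity} of a classifier, namely, the norm of the gradient of its accuracy with respect to the parameters of the data distribution. Their main theorem concerns two classes, scalar observations, and the $\infty$-norm. It states that, under two nondegeneracy assumptions, the sensitivity has nonzero gradient with respect to the boundaries of the most accurate classifier. They conjecture that the resulting tradeoff holds more generally, and they leave open the $M$-ary case and the role of the classifier's complexity.

In this paper we replace this sufficient condition with a sharp asymptotic law, which holds for $M$ classes on an arbitrary observation space. The law includes a converse that no classifier can beat, and it gives a necessary and sufficient condition for the sensitivity to be reducible at a second-order cost in accuracy.

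\noindent\textbf{Related work:} The closest result is \cite[Theorem III.1]{AKP}. A later paper by the same authors \cite{AKP2} allows for vector observations, and studies a different tradeoff, caused by abstaining. For an adversary that moves each sample within a ball, tradeoffs appear in \cite{Ts,Do,Ba}, an accuracy gap quadratic in the budget is obtained for two Gaussians with common covariance in \cite{Mo}, and optimal rates for nonparametric binary problems are proved in \cite{MMS,ZPY}. That attack model differs from ours, and those results neither imply nor follow from the ones below. Gotoh, Kim, and Lim \cite{GKL} show that, in smooth distributionally robust optimization, a first-order gain in robustness has a second-order cost. Here, instead, the decision variable is an arbitrary partition, and neither the densities nor the norm need be smooth.

Several of our tools are known. The duality in Section~\ref{sec:setup} is a form of the generalized Neyman--Pearson lemma \cite{DW}. Hessians given by boundary integrals occur, under regularity assumptions, in semi-discrete optimal transport \cite{dG} and in expansions of the multiclass excess risk \cite{SM}. Assumption B1 is a weighted version of the margin condition in \cite{MT}. Finally, our count of sign changes adapts the deconvolution argument of Kalai, Moitra, and Valiant \cite{KMV}.

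\noindent\textbf{Contribution:} The contribution of this paper is threefold. First, we prove that lowering the sensitivity by $\delta$ costs asymptotically $\delta^2/(2\kappa)$ in accuracy. This holds for almost every prior without regularity in the observation, and for every prior that satisfies two explicit assumptions. The same constant governs attacks of finite size. Second, we show that $\kappa>0$ for two Gaussians in any dimension, with the $2$-norm, for all but countably many nontrivial priors. We also give a Gaussian problem where the cost is linear, so that some condition is unavoidable, and we correct an example in \cite{AKP}. Third, for scalar observations, we show that additional boundaries do not change the leading-order cost, and we find the exact number of boundaries needed, in the worst case, to attain the tradeoff curve of two Gaussians.

\section{Problem setup and preliminary notions}\label{sec:setup}
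Let $(\mc X,\lambda)$ be a $\sigma$-finite measure space, and consider $M\ge2$ classes
\[
\mc H_k:\ x\sim f_k(x;\theta),\qquad k=0,\dots,M-1,
\]
with priors $p_k>0$, where $f_k$ is a density with respect to $\lambda$ and $\theta$ belongs to an open subset of $\real^m$. We assume that $\theta\mapsto f_k(\cdot;\theta)\in L^1(\lambda)$ is differentiable at the nominal parameter, which we omit from the notation.\footnote{This justifies differentiation under the integral sign, which is implicit in \cite{AKP}. Since $f_k\ge0$, the derivative vanishes almost everywhere on $\{f_k=0\}$, and we set $s_k=0$ there.} Define the score $s_k$ by $\nabla_\theta f_k=f_ks_k$, and let
\begin{align*}
h_k&=p_kf_k, & \dot h_k&=h_ks_k,\\
h_{kl}&=h_k-h_l, & \dot h_{kl}&=\dot h_k-\dot h_l .
\end{align*}
Notice that $\int\dot h_k\,d\lambda=0$. We write $\mathbf P_k$ and $\E_k$ for probability and expectation under $\mc H_k$, and $|\cdot|$ for the $2$-norm. We fix an arbitrary norm $\|\cdot\|$ on $\real^m$, with dual norm $\|\cdot\|_*$.

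A classifier is a measurable map $\phi$ from $\mc X$ to the probability simplex, where $\phi_k(x)$ is the probability of selecting $\mc H_k$.

\begin{definition}{\bf\emph{(Accuracy and sensitivity \cite{AKP})}}
The accuracy of $\phi$ and its gradient with respect to $\theta$ are
\[
\mc A(\phi)=\sum_k\int\phi_kh_k\,d\lambda,\quad
G(\phi)=\sum_k\int\phi_k\dot h_k\,d\lambda .
\]
The sensitivity of $\phi$ is $\mc S(\phi)=\|G(\phi)\|$.\oprocend
\end{definition}

When $\lambda$ is nonatomic, every pair $(\mc A(\phi),G(\phi))$ is attained by a deterministic classifier \cite{DWW}, so that randomization plays no role. The Maximum Likelihood (ML) classifier $\phi^*$ selects the smallest index $c(x)$ that maximizes $h_k(x)$. It has the largest accuracy, $\mc A^*$. Let $g=G(\phi^*)$ and $\mc S^*=\|g\|$. If $\mc S^*=0$, then $\phi^*$ is optimal for both metrics, and so all statements about the tradeoff assume $\mc S^*>0$.

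\begin{definition}{\bf\emph{(Cost of robustness)}}
For $\delta\in[0,\mc S^*]$, the cost of lowering the sensitivity by $\delta$ is
\begin{equation}\label{eq:D}
D(\delta)=\mc A^*-\sup\{\mc A(\phi):\mc S(\phi)\le\mc S^*-\delta\}.
\end{equation}
A classifier attaining the supremum is called optimal.\oprocend
\end{definition}

The constraint is feasible, because constant classifiers have $G=0$. Our analysis uses two further objects. The first is
\[
V=\{v\in\real^m:\|v\|_*=1,\ v^\T g=\mc S^*\},
\]
the subdifferential of the norm at $g$, which is nonempty, compact, and convex. The vectors $-v$, with $v\in V$, are the most damaging attack directions against $\phi^*$. The second is
\begin{equation}\label{eq:R}
R(u)=\int\Big[\max_k(h_k-u^\T\dot h_k)-(h_c-u^\T\dot h_c)\Big]d\lambda ,
\end{equation}
the accuracy regained by redesigning the classifier after the linearized attack $-u$. The function $R$ is finite, convex, and nonnegative, and $R(0)=0$.

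\begin{lemma}{\bf\emph{(Exact tradeoff curve)}}\label{lem:dual}
For $\delta\in[0,\mc S^*]$,
\begin{equation}\label{eq:dual}
D(\delta)=\max_{u\in\real^m}\big[u^\T g-(\mc S^*-\delta)\|u\|_*-R(u)\big].
\end{equation}
Optimal classifiers exist and, if $u$ attains \eqref{eq:dual}, they select almost everywhere a maximizer of $h_k-u^\T\dot h_k$. Further, $D$ is convex and
\begin{equation}\label{eq:slope}
\lim_{\delta\downarrow0}\frac{D(\delta)}{\delta}
=\max\{t\ge0:R(tv)=0\text{ for some }v\in V\}.
\end{equation}
\end{lemma}
\begin{proof}
The classifiers form a convex and weak-$*$ compact subset of $L^\infty(\lambda)^M$. Hence, the set $K$ of pairs $(\mc A(\phi),G(\phi))$ is convex and compact, and optimal classifiers exist. Pointwise maximization gives
\[
\Phi(u):=\max_{(a,z)\in K}(a-u^\T z)=\mc A^*-u^\T g+R(u).
\]
Let $\bar s=\mc S^*-\delta$. The infimum over $u$ of $a-u^\T z+\bar s\|u\|_*$ is $a$ if $\|z\|\le\bar s$, and $-\infty$ otherwise. By the minimax theorem \cite{Si},
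\begin{equation}\label{eq:minimax}
\mc A^*-D(\delta)=\inf_u\big[\Phi(u)+\bar s\|u\|_*\big].
\end{equation}
Constant classifiers show that $\Phi\ge0$, so the infimum is attained if $\bar s>0$. For $\bar s=0$, let $L$ be the span of the vectors $G(\phi)$. The function $\Phi$ depends only on the projection of $u$ onto $L$. The classifier with entries $(1-\phi_k)/(M-1)$ has gradient $-G(\phi)/(M-1)$, and thus $\max_\phi(-u^\T G(\phi))>0$ for every nonzero $u\in L$. Therefore, $\Phi$ is coercive on $L$ and the infimum is again attained. This proves \eqref{eq:dual} and the convexity of $D$. If $\phi$ and $u$ are optimal, then
\[
\mc A(\phi)-u^\T G(\phi)\ge\mc A(\phi)-\bar s\|u\|_*=\Phi(u),
\]
so $\phi$ selects maximizers of $h_k-u^\T\dot h_k$ almost everywhere.

The set in \eqref{eq:slope} is closed, and it is bounded because $\Phi\ge0$. Let $t^*$ be its maximum, attained with $v\in V$. Taking $u=t^*v$ in \eqref{eq:dual} gives $D(\delta)\ge t^*\delta$. Conversely, the maximizers $u_\delta$ satisfy $\bar s\|u_\delta\|_*\le1$ by \eqref{eq:minimax}, and
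\[
0\le D(\delta)=\delta\|u_\delta\|_*-\big(\mc S^*\|u_\delta\|_*-u_\delta^\T g\big)-R(u_\delta).
\]
Both subtracted terms are nonnegative, so they vanish at every limit point of $u_\delta$ as $\delta\downarrow0$. Consequently, $\limsup D(\delta)/\delta\le\limsup\|u_\delta\|_*\le t^*$.
\end{proof}

\section{A sharp tradeoff between accuracy and sensitivity}\label{sec:main}
In this section we determine the cost of robustness near the point of maximum accuracy. We say that the problem has \emph{curvature} $H$, a symmetric positive semidefinite matrix, if
\begin{equation}\label{eq:curv}
\lim_{t\downarrow0}t^{-2}R(tu)=\tfrac12u^\T Hu\quad\text{for all }u\in\real^m .
\end{equation}
This property does not involve the norm. When it holds, let
\begin{equation}\label{eq:kappa}
\kappa=\min_{v\in V}v^\T Hv .
\end{equation}
On $\{h_k>0\}$, define the margin $\rho_k=|1-\max_{l\ne k}h_l/h_k|$. To compute $H$ at a given prior, we use the following assumptions.
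\begin{itemize}
\item[B1:] There are $\alpha>2$, $C<\infty$, and finite measurable functions $b_k\ge1+|s_k|$ such that, for all $k$ and $t>0$,
\[
\E_k\big[b_k^\alpha\,\one\{\rho_k\le t\}\big]\le Ct .
\]
\item[B2:] The set $\mc X$ is open in $\real^d$ and $\lambda$ is the Lebesgue measure. On a given open set $U\subseteq\mc X$, each $h_k$ is $C^1$ and each $\dot h_k$ is continuous. For $k\ne l$, the gradient $\nabla_xh_{kl}$ does not vanish on
\[
\Gamma_{kl}=\{x\in U:h_k(x)=h_l(x)=\max\nolimits_jh_j(x)\},
\]
and the points of $\Gamma_{kl}$ where a third class attains the maximum are null for the surface measure $\mathrm{vol}_{d-1}$ (the counting measure if $d=1$).
\end{itemize}
A point $x\in\Gamma_{kl}$ is a \emph{regular boundary point} if B2 holds on a neighborhood of $x$, and only $k$ and $l$ attain the maximum at $x$. Part (ii) of the next theorem assumes neither B1 nor B2.

\begin{theorem}{\bf\emph{(Sharp accuracy vs. sensitivity tradeoff)}}\label{thm:main}
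The following statements hold for every $M$ and every norm.
\begin{enumerate}
\item If the problem has curvature $H$, then
\begin{equation}\label{eq:law}
\lim_{\delta\downarrow0}\frac{D(\delta)}{\delta^2}=\frac1{2\kappa}\in(0,\infty],
\end{equation}
and, as $\eps\downarrow0$,
\begin{equation}\label{eq:sqrt}
\min_{\mc A(\phi)\ge\mc A^*-\eps}\mc S(\phi)=\mc S^*-\sqrt{2\kappa\eps}+o(\sqrt\eps).
\end{equation}
\item If $\E_k|s_k|^\alpha<\infty$ for some $\alpha>2$ and all $k$, then, for Lebesgue-almost every prior, B1 holds and the problem has a curvature.
\item If B2 holds on $U=\mc X$, and B1 holds with functions $b_k$ whose sublevel sets have compact closure in $\mc X$, then the problem has curvature
\begin{equation}\label{eq:H}
H=\sum_{k<l}\int_{\Gamma_{kl}}\frac{\dot h_{kl}\dot h_{kl}^\T}{|\nabla_xh_{kl}|}\,d\mathrm{vol}_{d-1}.
\end{equation}
\item If, for each $v\in V$, some regular boundary point satisfies $v^\T\dot h_{kl}(x)\ne0$, then $D(\delta)=O(\delta^2)$.
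\end{enumerate}
\end{theorem}
\begin{proof}
For $w\in\real^M$, let
\[
r(x,w)=\max_kh_k(x)(1-w_k)-h_{c(x)}(x)(1-w_{c(x)}).
\]
This function is convex and nonnegative in $w$, and it vanishes at $w=0$. For a family $z=(z_k)$ of measurable maps $z_k:\mc X\to\real^m$, let
\[
R_z(u)=\int r\big(x,(u^\T z_k(x))_k\big)\,d\lambda ,
\]
so that $R=R_s$. We say that $z$ has curvature $H_z$ if \eqref{eq:curv} holds for $R_z$ and $H_z$.

\emph{Step 1 (From curvature to cost).} Let $\tilde R$ be convex, with $0\le\tilde R\le R$, and let it satisfy \eqref{eq:curv} with a matrix $\tilde H$. Suppose that $\tilde\kappa=\min_Vv^\T\tilde Hv>0$. We claim that
\begin{equation}\label{eq:upper}
\limsup_{\delta\downarrow0}D(\delta)/\delta^2\le1/(2\tilde\kappa).
\end{equation}
Let $\bar v$ attain $\tilde\kappa$, and let $q=\tilde H\bar v/\tilde\kappa$. Optimality of $\bar v$ on the convex set $V$ gives $\min_Vv^\T q=1$. Since $V$ is the subdifferential of the norm at $g$,
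\begin{equation}\label{eq:direction}
\|g-tq\|=\mc S^*-t+o(t)\quad\text{as }t\downarrow0 .
\end{equation}
Fix $\eta>0$. For small $\delta$ we have $\|g-(1+2\eta)\delta q\|\le\mc S^*-(1+\eta)\delta$, and so, for every $u$,
\[
u^\T g-(\mc S^*-\delta)\|u\|_*\le(1+2\eta)\delta u^\T q-\eta\delta\|u\|_* .
\]
Substituting $u=\delta w$ in \eqref{eq:dual} yields $D(\delta)/\delta^2\le\sup_wF_\delta(w)$, where
\[
F_\delta(w)=(1+2\eta)w^\T q-\eta\|w\|_*-\delta^{-2}\tilde R(\delta w).
\]
The functions $F_\delta$ are concave and converge pointwise, hence uniformly on compact sets, to a limit $F$. Because $(w^\T q)^2\le w^\T\tilde Hw/\tilde\kappa$,
\[
F(w)\le(1+2\eta)^2/(2\tilde\kappa)-\eta\|w\|_* .
\]
Thus, $F_\delta<0$ on a fixed large sphere for all small $\delta$. Since $F_\delta(0)=0$, concavity implies that $F_\delta<0$ outside the sphere as well. It follows that $\limsup_\delta\sup_wF_\delta\le(1+2\eta)^2/(2\tilde\kappa)$, and $\eta\downarrow0$ gives \eqref{eq:upper}.

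Now let the problem have curvature $H$, and let $\bar v$ attain \eqref{eq:kappa}. Taking $u=t\delta\bar v$ in \eqref{eq:dual} gives $\liminf D(\delta)/\delta^2\ge t-\kappa t^2/2$ for every $t>0$. Together with \eqref{eq:upper} for $\tilde R=R$, this proves \eqref{eq:law}. For fixed $a>0$ and small $\eps$, \eqref{eq:law} gives $D(a\sqrt\eps)<\eps$ if $a<\sqrt{2\kappa}$, and $D(a\sqrt\eps)>\eps$ if $a>\sqrt{2\kappa}$. This proves \eqref{eq:sqrt} and (i).

\emph{Step 2 (Approximation of the scores).} Assume B1. Let $s^n$ be families with curvatures $H_n$, such that
\begin{equation}\label{eq:approx}
|s_k-s_k^n|\le\begin{cases}2^{-n},&\text{if }b_k\le2^n,\\ b_k,&\text{otherwise.}\end{cases}
\end{equation}
We claim that $H_n$ converges, and that its limit is the curvature of $s$. Let $e_k$ be the $k$-th coordinate vector. Considering separately $c(x)=k$ and $c(x)\ne k$, we find $r(x,ae_k)\le h_k(|a|-\rho_k)_+$, where the right side is zero if $h_k=0$. By convexity,
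\begin{align*}
r(x,w)&\le\frac1M\sum_kr(x,Mw_ke_k)\\
&\le\sum_kh_k|w_k|\,\one\{\rho_k\le M|w_k|\}.
\end{align*}
Let $|u|\le1$ and $t>0$. We apply this bound with $w_k=\pm tu^\T(s_k-s_k^n)$, and integrate the $k$-th term. By B1, the set $\{b_k\le2^n\}$ contributes at most $p_kCMt^24^{-n}$. For $j\ge n$, the set $\{2^j<b_k\le2^{j+1}\}$ contributes at most
\begin{multline*}
p_kt2^{j+1}\,\mathbf P_k\big[b_k>2^j,\ \rho_k\le Mt2^{j+1}\big]\\
\le4p_kCMt^22^{(2-\alpha)j}.
\end{multline*}
Since $\alpha>2$, there are $\epsilon_n\to0$ such that
\begin{equation}\label{eq:error}
R_{s-s^n}(\pm tu)\le\epsilon_nt^2\quad\text{for all }t>0 .
\end{equation}
For $\eta\in(0,1)$, convexity of $r$ gives
\begin{align*}
R_s(tu)&\le(1-\eta)R_{s^n}\Big(\frac{tu}{1-\eta}\Big)+\eta R_{s-s^n}\Big(\frac{tu}{\eta}\Big),\\
R_{s^n}(tu)&\le(1-\eta)R_{s}\Big(\frac{tu}{1-\eta}\Big)+\eta R_{s-s^n}\Big(-\frac{tu}{\eta}\Big).
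\end{align*}
Let $Q_n=\frac12u^\T H_nu$, and let $\overline Q$ and $\underline Q$ be the upper and lower limits of $t^{-2}R_s(tu)$. By \eqref{eq:error},
\[
\overline Q\le\frac{Q_n}{1-\eta}+\frac{\epsilon_n}{\eta},\qquad
Q_n\le\frac{\underline Q}{1-\eta}+\frac{\epsilon_n}{\eta}.
\]
The first inequality shows that $\overline Q<\infty$. Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain $\overline Q\le\liminf Q_n\le\limsup Q_n\le\underline Q$. The claim follows by homogeneity and polarization.

\emph{Step 3 (Proof of (ii)).} We let $p$ range over $(0,\infty)^M$. The properties established below are invariant under scaling of $p$, so they also hold almost everywhere on the simplex.

Take $b_k=1+|s_k|$, and fix $k$ and $(p_l)_{l\ne k}$. The function $T=\max_{l\ne k}p_lf_l/f_k$ and the finite measure $\nu(B)=\E_k[b_k^\alpha\one\{T\in B\}]$ do not depend on $p_k$, and
\[
\E_k\big[b_k^\alpha\one\{\rho_k\le t\}\big]=\nu\big([p_k(1-t),p_k(1+t)]\big).
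\]
The distribution function of $\nu$ is monotone, so it has a finite derivative at almost every $p_k$. At such a point, the right side is bounded by a constant times $t$. By Fubini's theorem, B1 holds for almost every $p$.

Construct $s_k^n$ by rounding $s_k$ to a fine finite grid on $\{b_k\le2^n\}$, and setting it to zero elsewhere. Then \eqref{eq:approx} holds, and $s^n$ is constant on each cell of a finite partition of $\mc X$ that does not depend on $p$. For each cell $E$, the function
\[
B_E(p)=\int_E\max_kp_kf_k\,d\lambda
\]
is finite and convex on $\real^M$. By Alexandrov's theorem \cite[Section 6.4]{EG}, such a function has a second-order Taylor expansion at almost every point. There are countably many cells in total, so almost every $p$ has this property for all of them. Fix such a $p$. The vector with entries $\mathbf P_k[E\cap\{c=k\}]$ is a subgradient of $B_E$ at $p$, and hence equals $\nabla B_E(p)$. For $w\in\real^M$ and $\pi=(p_kw_k)_k$, it follows that
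\begin{align*}
\int_Er(x,tw)\,d\lambda&=B_E(p-t\pi)-B_E(p)+t\pi^\T\nabla B_E(p)\\
&=\tfrac12t^2\pi^\T\nabla^2B_E(p)\pi+o(t^2).
\end{align*}
We take $w_k=u^\T s_k^n|_E$, which is linear in $u$, and sum over the finitely many cells. This shows that each $s^n$ has a curvature, and Step 2 proves (ii).

\emph{Step 4 (Local computation).} Assume B2 on $U$, and let $\chi:\mc X\to[0,1]$ be continuous with compact support in $U$. We claim that $\chi s$ has curvature $H_\chi$, given by \eqref{eq:H} with the factor $\chi^2$ in the integrands.

Fix $u$, and let $c_t(x)$ be the smallest maximizer of $h_j-t\chi u^\T\dot h_j$. The integrand of $R_{\chi s}(tu)$ vanishes where $c_t=c$. For $k<l$, let $E_t$ be the set where $\{c,c_t\}=\{k,l\}$, and let $a=\chi u^\T\dot h_{kl}$. On $E_t$, the value $h_{kl}$ lies between $0$ and $ta$, and the integrand equals $t|a|-|h_{kl}|$. Further, $E_t\subseteq\operatorname{supp}\chi$. Hence, for small $t$, the set $E_t$ lies in any prescribed neighborhood of the compact set $\Gamma_{kl}\cap\operatorname{supp}\chi$.

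Cover this compact set with finitely many $C^1$ charts of the form $(\xi,h_{kl})$, take a partition of unity, and substitute $h_{kl}=t\zeta$. After division by $t^2$, the integrand becomes $(|a|-|\zeta|)\one_{E_t}$ times the Jacobian and the cutoff. It is bounded and has bounded support, uniformly in $t$. By B2, for almost every $\xi$ one of two cases occurs at the point $(\xi,0)$. If some class strictly exceeds $k$ and $l$, then $\one_{E_t}\to0$. If $k$ and $l$ strictly exceed all other classes, then, for almost every $\zeta$, $\one_{E_t}$ converges to the indicator that $\zeta$ lies between $0$ and $a(\xi,0)$. The volume element at $h_{kl}=0$ is $d\mathrm{vol}_{d-1}\,dh_{kl}/|\nabla_xh_{kl}|$. By dominated convergence, the contribution of $E_t$ to $t^{-2}R_{\chi s}(tu)$ tends to
\[
\int_{\Gamma_{kl}}\frac{a^2}{2|\nabla_xh_{kl}|}\,d\mathrm{vol}_{d-1}.
\]
Summing over $k<l$ proves the claim.

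\emph{Step 5 (Proof of (iii) and (iv)).} For (iii), choose $\chi_n$ as in Step 4 and equal to one on $\bigcup_k\{b_k\le2^n\}$. Then $s^n=\chi_ns$ satisfies \eqref{eq:approx}, so the problem has curvature $\lim H_{\chi_n}$. Since $\chi_n\le1$ and $\chi_n\to1$ pointwise, Fatou's lemma, applied to $u^\T H_{\chi_n}u$, shows that \eqref{eq:H} is finite and equals this limit.

For (iv), compactness of $V$ implies that finitely many regular boundary points serve for all $v\in V$. Let $U$ be a union of neighborhoods of these points on which B2 holds, and let $\chi=1$ near each point. Then $v^\T H_\chi v>0$ on $V$. Convexity of $r$ and $r(x,0)=0$ give $R_{\chi s}\le R$, so \eqref{eq:upper} applies with $\tilde R=R_{\chi s}$.
\end{proof}

Theorem \ref{thm:main} has two consequences for almost every prior. First, every reduction of sensitivity costs accuracy: $D$ is convex and positive for $\delta>0$, and thus strictly increasing. Second, the cost is of second order if and only if $V$ does not meet the kernel of $H$. The next result shows that the ML classifier is then strictly suboptimal against every sufficiently small attack budget.

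\begin{corollary}{\bf\emph{(Attacks of finite size)}}
Let B1 hold, and let the problem have a curvature. Assume that each $f_k$ is positive and has a second-order Taylor expansion in $\theta$, as an element of $L^1(\lambda)$. Define the worst-case accuracy $W_\eps(\phi)=\inf_{\|\Delta\|_*\le\eps}\mc A(\phi;\theta+\Delta)$. Then
\[
\sup_\phi W_\eps(\phi)-W_\eps(\phi^*)\ge\tfrac12\kappa\eps^2+o(\eps^2),
\]
with equality if $V$ is a singleton.
\end{corollary}
\begin{proof}
By B1, the maximizer of $h_k(x)$ is unique almost everywhere. Hence, $\mc A(\phi_\eps)\to\mc A^*$ implies that $\phi_\eps\to\phi^*$ in the weak-$*$ sense. In this case $G(\phi_\eps)\to g$, and the second-order coefficients of $\mc A(\phi_\eps;\cdot)$ converge to the corresponding matrix $N$ of $\mc A(\phi^*;\cdot)$. The Taylor remainder is uniform over classifiers, so that, up to $o(\eps^2)$,
\[
W_\eps(\phi_\eps)=\mc A(\phi_\eps)+\min_{\|v\|_*\le1}\Big[\frac{\eps^2}2v^\T Nv-\eps v^\T G(\phi_\eps)\Big].
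\]
The minimizers accumulate only on $V$. With $\beta=\min_Vv^\T Nv$, we obtain
\[
W_\eps(\phi_\eps)\ge\mc A(\phi_\eps)-\eps\mc S(\phi_\eps)+\tfrac12\beta\eps^2+o(\eps^2),
\]
with equality for $\phi_\eps=\phi^*$. If $\kappa>0$, an optimal classifier for $\delta=\kappa\eps$ therefore gains at least $\kappa\eps^2-D(\kappa\eps)+o(\eps^2)=\frac12\kappa\eps^2+o(\eps^2)$. If $\kappa=0$, the inequality is trivial.

Let $V=\{v\}$, and let $\phi_\eps$ maximize $W_\eps$ within $\eps^3$. Then $\mc A(\phi_\eps)\ge W_\eps(\phi^*)-\eps^3\to\mc A^*$, and so $W_\eps(\phi_\eps)\le\Phi(\eps v)+\frac12\beta\eps^2+o(\eps^2)$. Since $\Phi(\eps v)=\mc A^*-\eps\mc S^*+R(\eps v)$, the reverse inequality follows from \eqref{eq:curv}.
\end{proof}

\begin{remark}{\bf\emph{(Comparison with \cite[Theorem III.1]{AKP})}}
Let $M=2$ and $d=1$, and use the $\infty$-norm. Assumption A1 of \cite{AKP} says that $V$ consists of one signed coordinate vector $v$, of index $j$. Assumption A2 of \cite{AKP} says that $h_{01}'(y_i)\,\partial y_i/\partial\theta^{(j)}\ne0$ at some ML boundary $y_i$. By implicit differentiation, $y_i$ is then a regular boundary point with $v^\T\dot h_{01}(y_i)\ne0$. This quantity equals $\pm\partial\mc S/\partial y_i$, whose nonvanishing is the conclusion of \cite{AKP}. Thus, part (iv) extends that tradeoff to any $M$, $d$, and norm, without A1. Parts (i)--(iii) add the converse and the constant, which under A1 and the hypotheses of (iii) is
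\[
\kappa=\sum_i(\partial\mc S/\partial y_i)^2/|h_{01}'(y_i)| .
\]
Lemma \ref{lem:move} shows that moving the boundaries attains it.\oprocend
\end{remark}

\begin{remark}{\bf\emph{(Exceptional norms and priors)}}
For the norm $(z^\T Wz)^{1/2}$, we have $V=\{Wg/\mc S^*\}$, so that $\kappa=0$ if and only if $HWg=0$. If $H\ne0$, this equation defines a proper subspace of the symmetric matrices. Hence, $\kappa>0$ for almost every positive definite $W$, and in this sense the conjecture of \cite{AKP} holds generically for every $M$. The exceptional priors in (ii) cannot be removed. For instance, if $M=2$, $h_{01}(x)=x^3$ near $x=0$, and $u^\T\dot h_{01}$ is continuous and nonzero there, then $R(tu)$ is at least of order $t^{4/3}$, and \eqref{eq:curv} fails.\oprocend
\end{remark}

\section{Illustrative examples}\label{sec:examples}
In this section we study the sign of $\kappa$ for two distinct nondegenerate Gaussians on $\real^d$. We let $\theta=[\theta_0^\T\ \theta_1^\T]^\T$, where $\theta_k$ is any smooth system of coordinates for the mean and covariance of $f_k$. The entries of $s_k$ then span the polynomials of degree at most two with zero mean under $\mc H_k$. For $d=1$, we use $\theta_k=[\mu_k\ \sigma_k]^\T$, the mean and standard deviation. Let $\ell=\log(f_1/f_0)$ and $\tau=\log(p_0/p_1)$, and let $I$ be the interior of the range of $\ell$. We call a prior \emph{nontrivial} if $\tau\in I$. For the other priors, $\phi^*$ is almost everywhere constant and $\mc S^*=0$.

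\begin{theorem}{\bf\emph{(Tradeoff for Gaussian testing)}}\label{thm:gauss}
It holds that $\mc S^*>0$ and $D(\delta)=\delta^2/(2\kappa)+o(\delta^2)$, with $\kappa>0$ given by \eqref{eq:kappa} and \eqref{eq:H},
\begin{enumerate}
\item for the $2$-norm and any $d$, at all but countably many nontrivial priors; and
\item for the $\infty$-norm, $d=1$, and $\sigma_0\ne\sigma_1$, at all but at most six nontrivial priors.
\end{enumerate}
\end{theorem}
\begin{proof}
The polynomial $\ell$ is nonconstant and of degree at most two, so it has at most one critical value $t_0$. Let $I'$ be $I$ with this value removed. Every component of $I'$ is unbounded.

For any polynomial $P$, the function $t\mapsto\int_{\{\ell>t\}}Pf_k\,dx$ is real analytic on $I'$. Indeed, if $\ell$ has a critical point $x_0$, then $\{\ell>t\}=x_0+|t-t_0|^{1/2}E$, where $E$ depends only on the sign of $t-t_0$. Otherwise, some vector $e$ satisfies $\ell(x+te)=\ell(x)+t$, and $\{\ell>t\}=te+\{\ell>0\}$. After a change of variables the domain is fixed, and the integrand is holomorphic in the scale or shift parameter and locally dominated by a Gaussian function.

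For $\tau\in I'$, B2 holds on $\real^d$. Further, $\rho_k\le t\le\frac12$ implies $|\ell-\tau|\le2t$. By the above analyticity, B1 holds with $\alpha=3$ and $b_k$ a multiple of $1+|x|^2$. Thus, Theorem \ref{thm:main}(iii) applies, and it remains to show that $g\ne0$ and $\kappa>0$.

(i) Let $a_k(t)=|\E_k[s_k\one\{\ell>t\}]|^2$. The function $\ell-\E_1\ell$ is a linear combination of the entries of $s_1$, and $\E_1[(\ell-\E_1\ell)\one\{\ell>t\}]>0$ for $t\in I$. Hence, $a_1>0$ on $I$. The classifier that selects $\mc H_1$ on $\{\ell>t\}$ satisfies
\[
\mc S^2=p_1^2\big(a_1(t)+e^{2\tau}a_0(t)\big).
\]
In particular, $\mc S^*>0$. The derivative of $\mc S$ at $t=\tau$ is nonzero whenever $F(\tau)=a_1'(\tau)+e^{2\tau}a_0'(\tau)\ne0$. In this case $D(\delta)=O(\delta^2)$, because the accuracy is smooth in $t$ and maximal at $\tau$, and so $\kappa>0$.

Since $F$ is analytic, it suffices to show that it does not vanish identically on a component of $I'$. Suppose that it does. After exchanging the classes if necessary, the component is unbounded above. On it, the function $a_1(t)+e^{2t}a_0(t)$ is positive and has derivative $2e^{2t}a_0(t)\ge0$. Yet, it tends to zero as $t\to\infty$, because $a_1(t)\to0$ and
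\[
e^t\sqrt{a_0(t)}\le\int_{\{\ell>t\}}|s_0|f_1\,dx\to0 .
\]
This is a contradiction.

(ii) Assume that $\sigma_1<\sigma_0$. The ML classifier selects $\mc H_1$ between $\bar y-w$ and $\bar y+w$, where $\bar y$ maximizes $\ell$ and $w>0$ is an injective function of the prior. Since $\ell'(\bar y)=0$, the number $\beta=(\bar y-\mu_k)/\sigma_k^2$ does not depend on $k$. The values of $h_0=h_1$ at $\bar y\mp w$ are $\frac Z2e^{\pm\beta w}$, for some $Z>0$. If $\beta\ne0$, differentiating the accuracy gives
\begin{equation}\label{eq:g}
\begin{gathered}
g=Z\sinh(\beta w)\,[-1\ \ \xi_0\ \ 1\ \ {-\xi_1}]^\T,\\
\xi_k=w\coth(\beta w)/\sigma_k-\beta\sigma_k .
\end{gathered}
\end{equation}
By \eqref{eq:H}, $\kappa=0$ only if $v^\T(s_1-s_0)$ vanishes at both boundaries for some $v\in V$. If $|\xi_0|,|\xi_1|<1$, then, up to sign, this function is
\[
t(x-\mu_0)/\sigma_0^2+(1-t)(x-\mu_1)/\sigma_1^2,\qquad t\in[0,1],
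\]
which has only one zero. If $|\xi_k|>\max\{1,|\xi_{1-k}|\}$, it is a nonzero multiple of $(x-\mu_k)^2-\sigma_k^2$. This vanishes at both boundaries only if $\bar y=\mu_k$, which contradicts $\beta\ne0$. In the remaining cases $\xi_0=\pm1$, $\xi_1=\pm1$, or $\xi_0=\pm\xi_1$. Each of these six equations has at most one solution, because $w\coth(\beta w)$ is strictly monotone and $\sigma_0\ne\sigma_1$. Finally, if $\beta=0$, then $g=Zw[0\ \ \sigma_0^{-1}\ \ 0\ \ {-\sigma_1^{-1}}]^\T$, and the same argument excludes only $w=\sigma_1$.
\end{proof}

\begin{remark}{\bf\emph{(The example of \cite[Remark 4]{AKP})}}
Let $\mu_0=0$, $\sigma_0=4$, $\mu_1=5$, $\sigma_1=3$, with equal priors and the $\infty$-norm. Assumption A1 of \cite{AKP} fails here, and that paper infers from a plot that there is no tradeoff at maximum accuracy. However, $\beta=5/7$ and $w^2=\frac{288}7(\log\frac43+\frac{25}{14})$, so that \eqref{eq:g} gives $\xi_0\approx-0.55$ and $\xi_1\approx0.94$. The above proof then shows that $\kappa>0$, and the tradeoff exists, even with two boundaries (Lemma \ref{lem:move}). It is hard to detect numerically: the second boundary is at about $20.7$, far in the tails, and $\kappa\approx4\cdot10^{-7}$.\oprocend
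\end{remark}

We next show that the cost can fail to be of second order.

\begin{lemma}{\bf\emph{(A problem with linear cost)}}
Let $d=1$, $\mu_1=-\mu_0=\mu\ge1$, $\sigma_0=\sigma_1=1$, and $p_0=p_1$. For the $2$-norm and for the $\infty$-norm, there is $t>0$ such that $D(\delta)\ge t\delta$ for all $\delta\in[0,\mc S^*]$.
\end{lemma}
\begin{proof}
The ML boundary is at zero, and $g$ is a positive multiple of $[-1\ {-\mu}\ \ 1\ {-\mu}]^\T$. For both norms, $V$ contains a vector $v=[-a\ {-b}\ \ a\ {-b}]^\T$ with $a\ge0$ and $b>0$. Then $v^\T s_1(x)=q(x)$ and $v^\T s_0(x)=q(-x)$, where $q(x)=a(x-\mu)-b((x-\mu)^2-1)$ is bounded above. Choose $t>0$ such that $tq\le\frac12$ and $t(2a+4b\mu)<\mu$. For $x>0$,
\[
\frac{h_{10}-tv^\T\dot h_{10}}{h_0}=(e^{2\mu x}-1)(1-tq(x))-t(2a+4b\mu)x,
\]
which is positive. By symmetry, $h_{10}-tv^\T\dot h_{10}<0$ for $x<0$. Thus $R(tv)=0$, and \eqref{eq:dual} gives the result.
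\end{proof}

\section{Dependency of the tradeoff on the complexity of the classifier}
In this section we let $\mc X=\real$ and, as in \cite{AKP}, we measure the complexity of a deterministic classifier by its number of boundaries. Near the point of maximum accuracy, no increase in complexity is needed to leading order.

\begin{lemma}{\bf\emph{(Optimal displacement of the boundaries)}}\label{lem:move}
Let the hypotheses of Theorem \ref{thm:main}(iii) hold, let $\kappa>0$, and let $\phi^*$ have finitely many boundaries $y_1,\dots,y_n$. By moving these boundaries, the sensitivity can be lowered by $\delta+o(\delta)$ with accuracy loss $\delta^2/(2\kappa)+o(\delta^2)$.
\end{lemma}
\begin{proof}
Let $k$ and $l$ be the labels to the left and right of $y_i$, and let $a_i=\dot h_{kl}(y_i)$ and $w_i=|h_{kl}'(y_i)|$. Then $H=\sum_ia_ia_i^\T/w_i$. Moving $y_i$ by $\Delta_i$ changes $\mc A$ by $-w_i\Delta_i^2/2+o(\Delta_i^2)$, and $G$ by $a_i\Delta_i+o(\Delta_i)$. Take $\Delta_i=-\delta\,\bar v^\T a_i/(\kappa w_i)$, where $\bar v$ attains \eqref{eq:kappa}. The accuracy loss is as claimed, and $G=g-\delta H\bar v/\kappa+o(\delta)$. The result follows from \eqref{eq:direction}.
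\end{proof}

Away from the point of maximum accuracy, additional boundaries do help. For Gaussian classes, their benefit ends at a fixed number.

\begin{theorem}{\bf\emph{(Complexity of the optimal classifier)}}\label{thm:six}
Consider $M$ pairwise distinct scalar Gaussians, let $\theta$ list their means and standard deviations, and use any norm.
\begin{enumerate}
\item For every prior and every $\delta\in[0,\mc S^*]$, the optimal classifier is unique up to null sets, is deterministic, and has at most $3M(M-1)$ boundaries. In particular, six boundaries suffice for $M=2$.
\item If $M=2$, $\mu_0=\mu_1$, $\sigma_0\ne\sigma_1$, and $p_0=p_1$, then it has exactly six boundaries for all $\delta$ close enough to $\mc S^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $u$ attain \eqref{eq:dual}, and let $\psi_k=h_k-u^\T\dot h_k=P_kf_k$. The polynomial $P_k$ has degree at most two, and it is nonzero because $\int\psi_k\,dx=p_k$. For $k\ne l$, the analytic function $\psi_k-\psi_l$ is not identically zero, since $f_k/f_l$ is not rational. Hence, the maximizer of $\psi_k(x)$ is unique almost everywhere, and it determines the optimal classifier by Lemma \ref{lem:dual}. It suffices to show that each $\psi_k-\psi_l$ changes sign at most six times.

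If $\sigma_k=\sigma_l$, the third derivative of $P_kf_k/f_l-P_l$ is an exponential times a nonzero polynomial of degree at most two. By Rolle's theorem, $\psi_k-\psi_l$ has at most five zeros.

Let $\sigma_l<\sigma_k$. Let $N$ be the centered Gaussian density with variance $\sigma_l^2$, and write $f_k=N*\tilde f$ with $\tilde f$ Gaussian. Since $\psi_k$ is a linear combination of $f_k$, $f_k'$, and $f_k''$, we have $\psi_k=N*(\tilde P\tilde f)$ with $\deg\tilde P\le2$. Likewise, $\psi_l(x)=\sum_{i=0}^2c_iN^{(i)}(x-\mu_l)$ for some constants $c_i$. Let $I_\eta=[\mu_l-\eta,\mu_l+\eta]$, and let $Q_\eta$ be the polynomial of degree at most two such that
\[
\int_{I_\eta}Q_\eta(y)\frac{(\mu_l-y)^i}{i!}\,dy=c_i,\qquad i=0,1,2 .
\]
By scaling, $\sup_{I_\eta}|Q_\eta|=O(\eta^{-3})$ as $\eta\downarrow0$, and Taylor's formula gives $N*(Q_\eta\one_{I_\eta})=\psi_l+O(\eta)$. Define $\omega_\eta=-Q_\eta$ on $I_\eta$, and $\omega_\eta=\tilde P\tilde f$ elsewhere. Then $N*\omega_\eta\to\psi_k-\psi_l$ pointwise. The function $\omega_\eta$ changes sign at most six times: twice inside $I_\eta$, twice outside, and once at each endpoint. Convolution with a Gaussian density does not increase the number of sign changes of a bounded function \cite{Ka}, and neither does a pointwise limit. This proves (i).

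(ii) We may assume $\mu_0=\mu_1=0$. The case $\beta=0$ in the proof of Theorem \ref{thm:gauss} shows that $\mc S^*>0$. First let $\delta=\mc S^*$, so that the constraint is $G=0$. By \eqref{eq:minimax}, the optimal accuracy is
\begin{equation}\label{eq:half}
\int\max\{\psi_0,\psi_1\}\,dx=\frac12+\frac12\int|\psi_1-\psi_0|\,dx>\frac12 ,
\end{equation}
and so the optimal classifier is not constant. The reflection $x\mapsto-x$ preserves the accuracy and the constraint. By uniqueness, the classifier is even, with boundaries $\pm y_1,\dots,\pm y_n$, where $0<y_1<\dots<y_n$ and $1\le n\le3$. Because $\partial f_k/\partial\sigma_k=\sigma_kf_k''$, the constraint implies
\[
\sum_{i=1}^n(-1)^iy_i\,e^{-y_i^2/(2\sigma_k^2)}=0,\qquad k=0,1 .
\]
This is impossible for $n=1$. For $n=2$, it forces $\sigma_k^2=(y_2^2-y_1^2)/(2\log(y_2/y_1))$ for both $k$, which contradicts $\sigma_0\ne\sigma_1$. Thus, $n=3$.

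Finally, suppose that the optimal classifiers have at most five boundaries along a sequence $\delta_j\to\mc S^*$. Along a subsequence, their label patterns agree and their boundaries converge in $[-\infty,\infty]$. The limit classifier has at most five boundaries, satisfies $G=0$, and has accuracy at least $\mc A^*-D(\mc S^*)$. This contradicts uniqueness at $\delta=\mc S^*$.
\end{proof}

\begin{remark}{\bf\emph{(Two boundaries are not enough)}}
Inequality \eqref{eq:half} holds for any two distinct scalar Gaussians with equal priors, so zero sensitivity is compatible with accuracy above $1/2$. With at most two boundaries it is not. Indeed, $G=0$ would require $f_k(y)=0$ for a single boundary $y$, and both $f_k(y_1)=f_k(y_2)$ and $f_k'(y_1)=f_k'(y_2)$ for two boundaries $y_1<y_2$. Neither is possible. Hence, the two-boundary curves computed in \cite{AKP} are strictly improved, at their low-sensitivity end, by more complex classifiers.\oprocend
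\end{remark}

\section{Conclusion and future work}
We have shown that, for almost every prior, the best sensitivity reduction available for an accuracy loss $\eps$ is $\sqrt{2\kappa\eps}+o(\sqrt\eps)$, regardless of the number of classes, the observation space, and the norm. The constant is explicit for regular boundaries, and it is typically, though not always, positive for two Gaussians. For two scalar Gaussians, six boundaries are sufficient, and sometimes necessary, to attain the tradeoff curve. It remains open whether second moments suffice in Theorem \ref{thm:main}(ii), whether Theorem \ref{thm:gauss}(i) extends to more than two classes, and what the sharp number of boundaries is for $M\ge3$.

\end{document}
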